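\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\iu}{\mathrm{i}\mkern1mu}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\id}{\mathds1}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Uloc}{\U_{\mathrm{loc}}}
\newcommand{\uloc}{\mf u_{\mathrm{loc}}}
\newcommand{\Uswap}{U_{\mathrm{swap}}}
\newcommand{\herm}{\mf{herm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
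\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vrad}{\operatorname{vrad}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\Tg}{T_{\mathrm{gate}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[The Gate Control Time of Bipartite Systems]{The Gate Control Time of Bipartite Quantum Systems with Fast Local Unitary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is well known that any non-local coupling between two finite-dimensional quantum systems, combined with fast local unitary control, generates every unitary gate. For two qubits the time this takes is known exactly. Here we determine the worst-case time, up to universal constant factors, for every coupling of two distinguishable subsystems of arbitrary dimensions $d_1,d_2\geq2$. The system is closed, there are no ancillas, and the local controls are unbounded. If $H$ is the non-local part of the coupling, then the time needed to implement an arbitrary gate exactly is of order
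$$
\frac{(d_1d_2)^{3/2}}{\sqrt{d_1}\,\tr\sqrt{\tr_2H^2}+\sqrt{d_2}\,\tr\sqrt{\tr_1H^2}}\,.
$$
The lower bound applies to all but an exponentially small fraction of gates, even if a small constant error in the normalized Frobenius norm is tolerated. The same formula gives the control time of mixed states with simple spectrum. For two bosons or two fermions with $d$ levels we prove the corresponding lower bound, and an upper bound which exceeds it by a factor of order at most $\log d$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

In many quantum devices the individual subsystems can be driven much faster than they interact. The duration of an operation is then set by the coupling Hamiltonian, and a basic question of quantum control is how to read off this duration from the coupling.

For a closed bipartite system in a pure state, Malvetti~\cite{Mal24} reduced the dynamics to the singular values of the state. He deduced controllability from the irreducibility of a Weyl group action, and he bounded the control time from below in terms of Frobenius norms. Time-optimal solutions in low dimensions were then found in~\cite{MVD24}. As is pointed out in~\cite[Sec.~3.1]{Mal24}, the equivalence with the reduced system does not extend to the operator lifts. In particular it does not give the time needed to implement a gate, or to steer a mixed state.

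For two qubits the gate problem was solved by Khaneja, Brockett and Glaser~\cite{KBG01} and by Vidal, Hammerer and Cirac~\cite{VHC02}, see also~\cite{CHN03} and, for identical controls on both qubits,~\cite{MVL02}. The solution relies on $\mathrm{SU}(4)/(\mathrm{SU}(2)\otimes\mathrm{SU}(2))$ being a symmetric space, which is no longer the case for larger subsystems. There one knows that every non-local coupling can simulate every other one~\cite{Ben02,Nie02,WRJB02}, and majorization gives lower bounds on the overhead~\cite{WRJB02}. Speed limits for particular gates on coupled qudits are studied in~\cite{BJG23,BGA25}, and bounds on gate times in more general control systems in~\cite{LARR18,LABR19}. Lower bounds for typical gates in Riemannian complexity geometries can be found in~\cite{Bro21,Fan26}. We are not aware of upper and lower bounds which match for general couplings as the dimensions grow.

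This paper provides such bounds. We show that the time $\Tg$ needed to implement an arbitrary gate on $\C^{d_1}\otimes\C^{d_2}$ satisfies
\begin{equation}\label{eq:intro}
\Tg\asymp\frac{(d_1d_2)^{3/2}}{\sqrt{d_1}\,\tr\sqrt{\tr_2H^2}+\sqrt{d_2}\,\tr\sqrt{\tr_1H^2}}\,,
\end{equation}
where $H\neq0$ is the non-local part of the coupling and $\tr_j$ is the partial trace over subsystem $j$. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants which depend neither on the dimensions nor on $H$. For example, on $\C^d\otimes\C^d$ the swap Hamiltonian, the projection onto a maximally entangled state and the projection onto a product state all have norm one, and their gate control times are of order $d$, $d^2$ and $d^{5/2}$ respectively.

Both bounds come from the convex hull $\mc K$ of the local unitary orbit of $H$, whose Gaussian width is comparable to the denominator in~\eqref{eq:intro}. For the lower bound we prove a version of Sudakov's inequality for reachable sets. For the upper bound we show that a random Hamiltonian can be simulated with the least overhead that the width of $\mc K$ permits, up to a constant. The main obstacle is that the coupling cannot be run backwards, so that $\mc K$ can be far from centrally symmetric.

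This geometric point of view is due to Aubrun, Szarek and Ye~\cite{ASY14}, who estimated the gauge of a random matrix with respect to the set of separable states up to a logarithmic factor. We use their method for bosons and fermions. For distinguishable subsystems we replace it by an explicit construction which loses no logarithm.

\subsection{Outline}

Section~\ref{sec:systems} introduces the control system and states the main theorem. The lower bound is proven in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:identical} deals with bosonic and fermionic subsystems, where a logarithmic gap remains. In Section~\ref{sec:applications} we evaluate the formula for some common couplings and draw consequences for mixed states and for switchable couplings. Appendix~\ref{app:quadratic} contains a result on equivariant quadratic maps which is needed for the upper bound.

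\section{Control Systems}\label{sec:systems}

We begin with the control system on the unitary group and its relation to Hamiltonian simulation. This material is standard. The section ends with the main theorem.

The letters $c,C$ denote positive universal constants which may change from line to line. The space $\herm(N)$ of Hermitian $N\times N$ matrices carries the inner product $\langle X,Y\rangle=\tr(XY)$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace norm, the Frobenius norm and the operator norm, both of matrices and of linear maps between Euclidean spaces. Haar measures are normalized to one.

\subsection{Bilinear Control System}

Fix $d_1,d_2\geq2$ and put $N=d_1d_2$. Let $\Uloc=\U(d_1)\otimes\U(d_2)$ be the group of local unitaries and $\uloc$ its Lie algebra. The operator lift of the system studied in~\cite{Mal24} is
\begin{equation}\label{eq:gate}\tag{\sf G}
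\dot U(t)=-\iu\Big(H_0+\sum_{j=1}^p u_j(t)H_j\Big)U(t),\qquad U(0)=\id,
\end{equation}
with coupling Hamiltonian $H_0\in\herm(N)$. Fast local unitary control means the following.
\begin{enumerate}[(I)]
\item\label{it:fast} Every locally integrable real function is an admissible control $u_j$.
\item\label{it:full} The Lie algebra generated by $\iu H_1,\dots,\iu H_p$ is $\uloc$.
\end{enumerate}
Let $\reach([0,T])$ be the set of values $U(t)$, $0\leq t\leq T$, of all solutions of~\eqref{eq:gate}. The \emph{gate control time} is
$$
\Tg=\Tg(H_0):=\inf\{T\geq0:\reach([0,T])=\U(N)\}.
$$

The elements of $\iu\uloc$ are the \emph{local} Hamiltonians. Their orthogonal complement is
$$
\mf p:=\{X\in\herm(N):\tr_1X=0,\ \tr_2X=0\},\qquad n:=\dim\mf p=(d_1^2-1)(d_2^2-1),
$$
and the orthogonal projection onto $\mf p$ is
$$
\Pi X=X-\tfrac1{d_1}\id\otimes\tr_1X-\tfrac1{d_2}\tr_2X\otimes\id+\tfrac1N\tr(X)\id .
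$$
We call $H:=\Pi H_0$ the \emph{non-local part} of the coupling and always assume that $H\neq0$.

The group $\Uloc$ acts on $\mf p$ by conjugation. The complexification $\mf{sl}(d_1,\C)\otimes\mf{sl}(d_2,\C)$ of this representation is irreducible and non-trivial. By Schur's lemma, $\mf p$ contains no non-zero invariant vector, and every equivariant linear map $\mf p\to\mf p$ is a scalar.

\subsection{Simulation Overhead}

The Hamiltonians which can be simulated without loss of time form, up to local terms, the set
$$
\mc K:=\conv\{LHL^*:L\in\Uloc\}\subset\mf p,
$$
cf.~\cite{Ben02,WRJB02}. The orbit of $H$ spans $\mf p$ and its Haar average is zero. Hence $\mc K$ is a compact convex set with $0$ in its interior.

\begin{definition}
The \emph{overhead} of $X\in\herm(N)$ is $\nu(X):=\min\{t\geq0:\Pi X\in t\mc K\}$.
\end{definition}

The function $\nu$ is subadditive and positively homogeneous, and $\nu(H)\leq1$. It is unchanged by adding a local Hamiltonian or by conjugating with a local unitary. In particular, averaging over local conjugations does not increase $\nu$. In general $\nu(-X)\neq\nu(X)$.

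For a compact convex set $\mc C\subset\herm(N)$ containing $0$, let $\mc Y_T(\mc C)$ be the set of endpoints $Y(T)$ of
\begin{equation}\label{eq:relaxed}
\dot Y(t)=-\iu K(t)Y(t),\qquad Y(0)=\id,
\end{equation}
where $K:[0,T]\to\mc C$ is measurable. Moreover put $\mc R_T:=\bigcap_{\epsilon>0}\overline{\reach([0,T+\epsilon])}$.

\begin{lemma}\label{lem:standard}
The following statements hold.
\begin{enumerate}[(a)]
\item\label{it:a} $\reach([0,T])\subset\Uloc\,\mc Y_T(\mc K)$.
\item\label{it:b} $e^{-\iu X}\in\mc R_{\nu(X)}$ for every $X\in\herm(N)$, and $\mc R_S\mc R_T\subset\mc R_{S+T}$.
\item\label{it:c} If $\mc R_T=\U(N)$, then $\Tg\leq T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:a} Let $L(t)\in\Uloc$ solve~\eqref{eq:gate} with $H_0$ replaced by $H_0-H$. Then $Y=L^*U$ solves~\eqref{eq:relaxed} with $K=L^*HL$. Shorter solutions are extended to $[0,T]$ by setting $K=0$.

\ref{it:b} The inclusion follows by concatenating controls. Short strong pulses show that $e^{-\iu sH_j}\in\mc R_0$ for all $s\in\R$ and $j\geq1$, so $\Uloc\subset\mc R_0$ by Assumption~\ref{it:full}. Also $e^{-\iu tH_0}\in\mc R_t$. Up to a local term, $X$ is a finite sum $\sum_kt_kL_kH_0L_k^*$ with $L_k\in\Uloc$, $t_k\geq0$ and $\sum_kt_k=\nu(X)$. As $\mc R_{\nu(X)}$ is closed, the Trotter formula gives the claim.

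\ref{it:c} The Lie algebra generated by $\iu H_0,\dots,\iu H_p$ contains $\uloc$ and $\iu H$. By irreducibility it equals $\mf u(N)$. Hence for every $\epsilon>0$ the set $\reach([0,\epsilon])$ contains a non-empty open set $O$, by Krener's theorem~\cite[Ch.~3]{Jur97}. For any $U\in\U(N)$ the open set $O^{-1}U$ meets the dense set $\reach([0,T+\epsilon])$. Thus $U\in\reach([0,T+2\epsilon])$.
\end{proof}

\subsection{Control Time}

Define the positive semidefinite matrices $r_1:=\sqrt{\tr_2H^2}$ and $r_2:=\sqrt{\tr_1H^2}$, and let
$$
\Omega(H):=\sqrt{d_1}\,\tr r_1+\sqrt{d_2}\,\tr r_2 .
$$
The eigenvalues of $r_1$ are the singular values of $H$ after its entries have been rearranged into a $d_1\times d_1d_2^2$ matrix, and similarly for $r_2$. Thus $\Omega$ is a norm which is computed from two singular value decompositions.

\begin{theorem}[Control Time Theorem]\label{thm:main}
There are universal constants $c,C,\epsilon_0>0$ with the following property. Let $d_1,d_2\geq2$, let $H_0$ be any coupling with non-local part $H\neq0$, and let Assumptions~\ref{it:fast} and~\ref{it:full} hold. Then
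$$
c\,\frac{N^{3/2}}{\Omega(H)}\leq\Tg\leq C\,\frac{N^{3/2}}{\Omega(H)}\,.
$$
Moreover, for $T\leq cN^{3/2}/\Omega(H)$, the gates within Frobenius distance $\epsilon_0\sqrt N$ of $\reach([0,T])$ form a set of Haar measure at most $e^{-N^2}$.
\end{theorem}

\begin{proof}
The last statement follows from Lemma~\ref{lem:standard}\ref{it:a}, Proposition~\ref{prop:speed} and Lemma~\ref{lem:width}. It implies the lower bound. The upper bound is the combination of Propositions~\ref{prop:random} and~\ref{prop:gates}.
\end{proof}

\begin{remark}
The theorem concerns time only. It gives no bound on the amplitude of the controls or on the number of pulses, and we have not tried to optimize the constants.
\end{remark}

The proofs use two standard facts about Gaussian vectors. Here $G$ denotes a standard Gaussian vector in the relevant real Euclidean space.
\begin{enumerate}[label=(G\arabic*)]
\item\label{it:G1} In $\herm(m)$ it holds that $\E\|G\|_\infty^2\leq Cm$, see~\cite[Sec.~4.4]{Ver18} or~\cite[Ch.~6]{AS17}.
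\item\label{it:G2} If $\xi$ is a centered Gaussian vector whose covariance has operator norm at most $\lambda$, then $\E\varphi(\xi)\leq\E\varphi(\sqrt\lambda\,G)$ for every convex function $\varphi$. To see this, add an independent Gaussian vector to $\xi$ and apply Jensen's inequality.
\end{enumerate}

\section{Speed Limit}\label{sec:lower}

We show that in a short time only a small part of the unitary group can be reached. Since the controls may vary arbitrarily fast, this cannot be done by counting parameters. Instead we bound covering numbers in terms of the \emph{Gaussian width}
$$
w(\mc C):=\E\max_{X\in\mc C}\langle G,X\rangle .
$$

\subsection{Entropy of Reachable Sets}

We need the following consequence of Talagrand's majorizing measure theorem, see~\cite{Tal87} and~\cite[Sec.~2.11]{Tal21}. If $\mc C$ is a compact subset of a Euclidean space and $0\in\mc C$, then there are vectors $h_1,h_2,\dots$ such that
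\begin{equation}\label{eq:talagrand}
\|h_k\|_2\leq\frac{Cw(\mc C)}{\sqrt{\log(k+1)}},\qquad \mc C\subset\overline{\conv}\{0,h_1,h_2,\dots\}.
\end{equation}
We combine this with Maurey's empirical method~\cite{Pis81}. Replacing a Hamiltonian evolution by a random product of exponentials is also the idea behind the simulation algorithms of~\cite{Cam19,GD24}.

\begin{proposition}\label{prop:sudakov}
Let $\mc C\subset\herm(N)$ be compact and convex with $0\in\mc C$, and let $\delta>0$. Then $\mc Y_T(\mc C)$ can be covered by at most
$$
3\exp\big(CT^2w(\mc C)^2/\delta^2\big)
$$
Frobenius balls of radius $\delta$ with centers in $\U(N)$.
\end{proposition}

\begin{proof}
We may assume that $Tw(\mc C)>0$. Put $\ell_k=2\log(k+1)$ and choose the $h_k$ as in~\eqref{eq:talagrand}. Then $\ell_k\|h_k\|_2^2\leq b^2$ with $b=Cw(\mc C)$. Define
$$
\tau=\frac{\delta^2}{12Tb^2},\qquad g_k=\exp(-\iu\tau\ell_kh_k).
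$$
The \emph{weight} of a word $g_{k_1}\cdots g_{k_j}$ is $\ell_{k_1}+\dots+\ell_{k_j}$. Since $\sum_ke^{-\ell_k}=\pi^2/6-1<2/3$, the sum of $e^{-\text{weight}}$ over all words, including the empty one, is at most $3$. Hence at most $3e^s$ words have weight at most $s$. It suffices to show that every endpoint $Y(T)$ of~\eqref{eq:relaxed} is within distance $\delta$ of a word of weight at most $3T/\tau=36T^2b^2/\delta^2$.

The endpoint depends continuously on $K$ in the $L^1$ norm. At the cost of an error $\delta/2$ we may therefore assume that $K(t)=\sum_k\lambda_k(t)h_k$ is a finite sum with piecewise constant $\lambda_k\geq0$ and $\sum_k\lambda_k\leq1$. Consider independent Poisson processes with rates $\lambda_k(t)/(\tau\ell_k)$. Let $Z(t)$ be the random word which starts at $\id$ and is multiplied from the left by $g_k$ whenever the $k$-th process jumps. The expected weight of $Z(T)$ is at most $T/\tau$.

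The mean $M(t)=\E Z(t)$ satisfies
$$
\dot M=\sum_k\frac{\lambda_k}{\tau\ell_k}(g_k-\id)M=(-\iu K+R)M,
\qquad
\|R\|_1\leq\frac\tau2\sum_k\lambda_k\ell_k\|h_k\|_2^2\leq\frac{\tau b^2}2,
$$
where we used $|e^{-\iu x}-1+\iu x|\leq x^2/2$. Now $\frac d{dt}\tr(Y^*M)=\tr(Y^*RM)$ and $\|M\|_\infty\leq1$. Therefore
$$
\E\|Z(T)-Y(T)\|_2^2=2N-2\Re\tr\big(Y(T)^*M(T)\big)\leq T\tau b^2=\delta^2/12 .
$$
By Markov's inequality, with probability at least $1/3$ the word $Z(T)$ has weight at most $3T/\tau$ and satisfies $\|Z(T)-Y(T)\|_2\leq\delta/2$.
\end{proof}

It remains to account for the local unitaries, which are free. In view of the application to mixed states we allow for a second free group on the right.

\begin{proposition}\label{prop:speed}
There are universal constants $c_0,\epsilon_0>0$ such that the following holds. Let $\mathbf M\subset\U(N)$ be the trivial group, or the stabilizer of a density matrix all of whose eigenvalues have multiplicity at most $N/4$. Let $\mc C$ be as in Proposition~\ref{prop:sudakov} and assume that $Tw(\mc C)\leq c_0N^{3/2}$. Then the gates within Frobenius distance $\epsilon_0\sqrt N$ of $\Uloc\,\mc Y_T(\mc C)\,\mathbf M$ form a set of Haar measure at most $e^{-N^2}$.
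\end{proposition}

\begin{proof}
We use Szarek's estimates~\cite{Sza98}, see also~\cite[Thm.~5.11]{AS17}. For $0<\epsilon\leq1$, the group $\U(m)$ has an $\epsilon$-net in the operator norm with at most $(C/\epsilon)^{m^2}$ elements, and a Frobenius ball of radius $\epsilon\sqrt m$ in $\U(m)$ has Haar measure at most $(C\epsilon)^{m^2}$.

Let $\epsilon\leq1/5$. Since $d_1^2+d_2^2\leq N^2/2$, the group $\Uloc$ has a $2\epsilon$-net in the operator norm of size at most $(C/\epsilon)^{N^2/2}$. A stabilizer $\mathbf M$ is conjugate to a product $\prod_j\U(m_j)$ with $\sum_jm_j^2\leq N^2/4$, so in both cases $\mathbf M$ has an $\epsilon$-net of size at most $(C/\epsilon)^{N^2/4}$. If $Tw(\mc C)\leq c\epsilon N^{3/2}$, then Proposition~\ref{prop:sudakov} covers $\mc Y_T(\mc C)$ by at most $3e^{N^2}$ balls of radius $\epsilon\sqrt N$.

The balls of radius $5\epsilon\sqrt N$ around all threefold products of these points cover the $\epsilon\sqrt N$-neighborhood of $\Uloc\,\mc Y_T(\mc C)\,\mathbf M$. Their total measure is at most
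$$
3e^{N^2}(C/\epsilon)^{3N^2/4}(5C\epsilon)^{N^2}\leq(C'\epsilon^{1/4})^{N^2}
$$
with a universal $C'$. Now choose $\epsilon=\epsilon_0$ such that $C'\epsilon_0^{1/4}\leq1/e$, and put $c_0=c\epsilon_0$.
\end{proof}

\subsection{Width of the Local Orbit}

The following estimate is proven in the same way as Chevet's inequality.

\begin{lemma}\label{lem:width}
It holds that $w(\mc K)\leq4\,\Omega(H)$.
\end{lemma}

\begin{proof}
For every $A\in\C^{d_1,d_1}$ we have
\begin{equation}\label{eq:r}
\|(A\otimes\id)H\|_2=\|Ar_1\|_2,\qquad\|H(A\otimes\id)\|_2=\|r_1A\|_2,
\end{equation}
and similarly for the second subsystem. For $L=V\otimes W$ and $L'=V'\otimes W'$ this yields
$$
\|LHL^*-L'HL'^*\|_2^2\leq4\|(L-L')H\|_2^2\leq8\|(V-V')r_1\|_2^2+8\|(W-W')r_2\|_2^2 .
$$
Let $G_1,G_2$ be independent standard Gaussian vectors in the real spaces $\C^{d_1,d_1}$ and $\C^{d_2,d_2}$. We have just shown that the increments of the Gaussian process $\langle G,LHL^*\rangle$ are dominated by those of $\sqrt8\,\Re\big(\tr(G_1^*Vr_1)+\tr(G_2^*Wr_2)\big)$. By the Sudakov--Fernique inequality~\cite[Thm.~7.2.11]{Ver18} the same holds for the expected maxima.

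If $r_1$ has eigenvalues $\sigma_i$ and orthonormal eigenvectors $v_i$, then $|\tr(G_1^*Vr_1)|\leq\sum_i\sigma_i\|G_1v_i\|$ for all unitary $V$. The right-hand side has mean at most $\sqrt{2d_1}\tr r_1$. The second term is bounded in the same way.
\end{proof}

\section{Gate Synthesis}\label{sec:upper}

The main goal of this section is to bound the overhead of a standard Gaussian vector $G$ in $\mf p$. We perturb every point of the orbit of $H$ towards $G$ and then average over the orbit. By Schur's lemma the first order term of the average is a multiple of $G$. Unitary perturbations would produce error terms of all orders. We use non-unitary ones, which produce only a quadratic error, and we cancel this error exactly by adding noise to $G$.

In this section $d=d_1$, $r=r_1$ and $m=\lfloor d/2\rfloor$. When a matrix $A\in\C^{d,d}$ multiplies an operator on the total space, it stands for $A\otimes\id$.

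\subsection{Local Filters}

\begin{lemma}\label{lem:filter}
Let $P\in\C^{d,d}$ be an orthogonal projection of rank $m$ and let $X\in\C^{d,d}$ satisfy $X=XP$. Then $\nu(XHX^*)\leq5\|X\|_\infty^2$.
\end{lemma}

\begin{proof}
Put $P'=\id-P$ and $m'=d-m\geq m$. For $Y\in\mf p$ let $B_Y=\tr_1(PYP)=-\tr_1(P'YP')$. Averaging $Y$ over the unitaries of the first subsystem which commute with $P$ gives $(P/m-P'/m')\otimes B_Y$. Up to a local term this is $\frac d{mm'}P\otimes B_Y$. Moreover $P'/m'$ is an average of unitary conjugates of $P/m$. Hence
\begin{equation}\label{eq:product}
\nu\big(\tfrac1{m'}P'\otimes B_Y\big)\leq\nu\big(\tfrac1mP\otimes B_Y\big)\leq\nu(Y).
\end{equation}
Averaging only over the unitaries which fix the range of $P$ pointwise gives $PYP-\frac1{m'}P'\otimes B_Y$. Together with~\eqref{eq:product} this shows that
\begin{equation}\label{eq:compress}
\nu(PYP)\leq2\nu(Y)\qquad\text{for all }Y\in\mf p .
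\end{equation}

We may assume that $\|X\|_\infty\leq1$ and, after multiplying $X$ from the left by a unitary, that $X=PXP$. Since $2m\leq d$, there is $V\in\U(d)$ with $PVP=X$. Indeed, regarding $X$ as an $m\times m$ matrix, we can take the Halmos dilation
$$
\begin{pmatrix}X&\sqrt{\id-XX^*}\\\sqrt{\id-X^*X}&-X^*\end{pmatrix},
$$
extended by a diagonal entry $1$ if $d$ is odd. Since $\tr_2(PHP)=0$, we have $PHP=Y+\frac1d\id\otimes B_H$ with $Y=\Pi(PHP)$, and $\nu(Y)\leq2$ by~\eqref{eq:compress}. Consequently
$$
XHX^*=PV(PHP)V^*P=P(VYV^*)P+\tfrac1dP\otimes B_H .
$$
The first term has overhead at most $4$ by~\eqref{eq:compress}, and the second at most $1$ by~\eqref{eq:product}.
\end{proof}

\subsection{Infinitesimal Action}

For $Y\in\herm(N)$ with $\tr_2Y=0$ consider the linear map
$$
D_Y:\herm(d)\to\mf p,\qquad A\mapsto\iu[A,Y].
$$
The size of the first order term will be given by the trace norm of such a map.

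\begin{lemma}\label{lem:tangent}
It holds that $\|D_H\|_1\geq\frac14d\tr r$. Moreover there is an orthogonal projection $P$ of rank $m$ with $\|D_{PHP}\|_1\geq\frac1{48}d\tr r$.
\end{lemma}

\begin{proof}
Let $D$ be the complex linear extension of $D_H$ to $\C^{d,d}$. It has the same singular values as $D_H$. Let $e_{ij}$ be the matrix units of an orthonormal eigenbasis of $r$, with eigenvalues $\sigma_i$. Since $\tr_1H=0$,
\begin{equation}\label{eq:identity}
\sum_je_{ij}[e_{ji},H]=d\,e_{ii}H-e_{ii}\otimes\tr_1H=d\,e_{ii}H .
\end{equation}
By~\eqref{eq:r} the right-hand side has Frobenius norm $d\sigma_i$. Thus $\sum_{i,j}\|De_{ji}\|_2\geq d\tr r$.

For $\eta>0$ define $\Lambda A=rA+Ar+\eta A$, so that $\Lambda e_{ji}=(\sigma_i+\sigma_j+\eta)e_{ji}$. By~\eqref{eq:r} we have $\|DA\|_2\leq\|Ar\|_2+\|rA\|_2\leq2\|\Lambda A\|_2$, that is, $\|D\Lambda^{-1}\|_\infty\leq2$. Using the Cauchy--Schwarz inequality we get
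$$
2\|D\|_1\geq\tr\big((D\Lambda^{-1})^*D\big)=\sum_{i,j}\frac{\|De_{ji}\|_2^2}{\sigma_i+\sigma_j+\eta}\geq\frac{(d\tr r)^2}{2d\tr r+d^2\eta}\,.
$$
The first claim follows as $\eta\to0$.

Now let $P$ be a uniformly random projection of rank $m$. By unitary invariance $\E(P\otimes P)=\theta\id+\theta'\Uswap$, where $\Uswap$ exchanges the two factors of $\C^d\otimes\C^d$. Taking traces against $\id$ and $\Uswap$ gives
$$
\theta=\frac md\cdot\frac{dm-1}{d^2-1}\geq\frac13\cdot\frac14\,.
$$
Hence $\E(PHP)=\theta H+\theta'\id\otimes\tr_1H=\theta H$. By convexity $\E\|D_{PHP}\|_1\geq\theta\|D_H\|_1$, which proves the second claim.
\end{proof}

\subsection{Random Hamiltonians}

\begin{proposition}\label{prop:random}
A standard Gaussian vector $G$ in $\mf p$ satisfies $\E\nu(G)\leq CN^2/\Omega(H)$.
\end{proposition}

\begin{proof}
After exchanging the subsystems if necessary, we may assume that $\sqrt d\tr r\geq\Omega(H)/2$. Take $P$ from Lemma~\ref{lem:tangent}. By the singular value decomposition there is a linear map $J:\mf p\to\herm(d)$ with $\|J\|_\infty\leq1$ and $\tr(D_{PHP}J)=\|D_{PHP}\|_1$. For $X\in\mf p$ and $L\in\Uloc$ put $A_L(X)=J(L^*XL)/\sqrt d$, and define
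\begin{align*}
\Phi(X)&=\int_{\Uloc}L\,\Pi\big((\id+\iu A_L(X))\,PHP\,(\id-\iu A_L(X))\big)L^*\,dL,\\
\alpha(X)&=\Big(\int_{\Uloc}\|A_L(X)\|_\infty^2\,dL\Big)^{1/2}.
\end{align*}
Lemma~\ref{lem:filter}, applied to the matrices $(\id+\iu A_L(X))P$, gives
\begin{equation}\label{eq:cost}
\nu(\Phi(X))\leq5+5\alpha(X)^2\qquad\text{for all }X\in\mf p .
\end{equation}
The function $\alpha$ is a seminorm. For each $L$, the Gaussian matrix $J(L^*GL)$ has covariance $JJ^*$, which has norm at most one. Hence~\ref{it:G1} and~\ref{it:G2} show that $\E\alpha(G)^2\leq C$.

Next we expand
$$
(\id+\iu A)PHP(\id-\iu A)=PHP+D_{PHP}(A)+APHPA .
$$
The first term averages to an invariant vector of $\mf p$, that is, to zero. By Schur's lemma the second term averages to a multiple of $X$, and the factor is found by taking the trace. Thus
\begin{equation}\label{eq:expansion}
\Phi(X)=\gamma X+Q(X),\qquad\gamma=\frac{\|D_{PHP}\|_1}{n\sqrt d}\geq\frac{\Omega(H)}{96N^2},
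\end{equation}
where $Q:\mf p\to\mf p$ is a homogeneous quadratic map. By invariance of the Haar measure, $Q(LXL^*)=LQ(X)L^*$ for all $L\in\Uloc$.

Let $G'$ be an independent copy of $G$, and let $\E'$ denote the expectation over $G'$. Proposition~\ref{prop:cancel} provides positive semidefinite operators $\Sigma(X)$ on $\mf p$ such that
$$
\E'Q\big(X+\Sigma(X)^{1/2}G'\big)=0\quad\text{for all }X\in\mf p,\qquad\E\|\Sigma(G)\|_\infty\leq C .
$$
It follows that $\gamma G=\E'\Phi(G+\Sigma(G)^{1/2}G')$. By the convexity of $\nu$, by~\eqref{eq:cost}, and by~\ref{it:G2} applied conditionally on $G$, we obtain
\begin{align*}
\gamma\,\E\nu(G)&\leq5+10\,\E\alpha(G)^2+10\,\E\alpha\big(\Sigma(G)^{1/2}G'\big)^2\\
&\leq5+10\big(1+\E\|\Sigma(G)\|_\infty\big)\,\E\alpha(G)^2\leq C .
\end{align*}
The claim now follows from the bound on $\gamma$ in~\eqref{eq:expansion}.
\end{proof}

\begin{remark}
We have $\|G\|_2^2\leq\nu(G)\max_{X\in\mc K}\langle G,X\rangle$, and hence $\E\nu(G)\,w(\mc K)\geq(\E\|G\|_2)^2\geq cN^2$. So Lemma~\ref{lem:width} and Proposition~\ref{prop:random} are both sharp: $w(\mc K)\asymp\Omega(H)$ and $\E\nu(G)\asymp N^2/\Omega(H)$.
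\end{remark}

\subsection{Arbitrary Gates}

We pass from Gaussian matrices to logarithms of random gates by majorization, following an argument used in~\cite{ASY14} for random states. An arbitrary gate is then written as a product of two typical ones.

\begin{proposition}\label{prop:gates}
With $G$ as in Proposition~\ref{prop:random}, it holds that $\Tg\leq C\,\E\nu(G)/\sqrt N$.
\end{proposition}

\begin{proof}
Let $\bar\nu(X)=\int_{\U(N)}\nu(WXW^*)\,dW$. This function is convex, positively homogeneous and invariant under all unitary conjugations. We claim that
\begin{equation}\label{eq:major}
\|Y\|_1\,\bar\nu(X)\leq2N\|X\|_\infty\,\bar\nu(Y)\qquad\text{for all traceless }X,Y\in\herm(N).
\end{equation}
Let $Y\neq0$. The sum of the $k$ largest eigenvalues of $Y$ is concave in $k$, vanishes for $k=0$ and $k=N$, and has maximum $\|Y\|_1/2$. It is therefore at least $\min(k,N-k)\|Y\|_1/(2N)$. The corresponding sum for $X$ is at most $\min(k,N-k)\|X\|_\infty$. Thus $X$ is majorized by $(2N\|X\|_\infty/\|Y\|_1)Y$, and so it is a convex combination of unitary conjugates of this matrix. This proves~\eqref{eq:major}.

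Let $Y$ be a standard Gaussian vector in the traceless part of $\herm(N)$. Its law is invariant under conjugation and $\Pi Y$ is distributed like $G$, so $\E\bar\nu(Y)=\E\nu(G)$. From $\|Y\|_2^2\leq\|Y\|_1\|Y\|_\infty$, the Cauchy--Schwarz inequality, \ref{it:G1} and~\ref{it:G2} we get
$$
\E\|Y\|_1\geq(\E\|Y\|_2)^2/\E\|Y\|_\infty\geq cN^{3/2}.
$$
Taking expectations in~\eqref{eq:major} gives $\bar\nu(X)\leq C\|X\|_\infty\E\nu(G)/\sqrt N$ for all traceless $X$.

Write a Haar random gate as $e^{-\iu K}$, where $K$ has spectrum in $(-\pi,\pi]$. The law of $K$ is invariant under conjugation, and its traceless part has norm at most $2\pi$. Hence
$$
\E\nu(K)=\E\bar\nu(K)\leq T_0:=C\,\E\nu(G)/\sqrt N .
$$
By Markov's inequality and Lemma~\ref{lem:standard}\ref{it:b}, the set $\mc R=\mc R_{3T_0}$ has Haar measure at least $2/3$. For every $U\in\U(N)$ the sets $\mc R$ and $U\mc R^{-1}$ therefore intersect, so that $U\in\mc R\mc R\subset\mc R_{6T_0}$. Lemma~\ref{lem:standard}\ref{it:c} yields $\Tg\leq6T_0$.
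\end{proof}

\section{Bosonic and Fermionic Systems}\label{sec:identical}

For indistinguishable subsystems the state space is $\mc S=\mathrm{Sym}^2(\C^d)$ with $d\geq2$, or $\mc S=\bigwedge^2(\C^d)$ with $d\geq4$. (For two fermions with $d\leq3$ every Hamiltonian is local.) Now $N=\dim\mc S=d(d\pm1)/2$, where the upper sign refers to bosons. As in~\cite{Mal24}, the local unitaries are the operators $V\otimes V$ and the local Hamiltonians are the operators $\hat A=A\otimes\id+\id\otimes A$. We restrict them to $\mc S$ and consider~\eqref{eq:gate} on $\U(\mc S)$, with Assumptions~\ref{it:fast} and~\ref{it:full} understood for this local group.

Operators on $\mc S$ are extended by zero to $\C^d\otimes\C^d$. The orthogonal complement $\mf p$ of the local Hamiltonians again consists of the Hermitian operators on $\mc S$ with vanishing partial traces. Its complexification is the irreducible representation of $\U(d)$ with highest weight $(2,0,\dots,0,-2)$ for bosons and $(1,1,0,\dots,0,-1,-1)$ for fermions. We let $\Pi$ be the orthogonal projection onto $\mf p$ and define $n=\dim\mf p$, $H$, $\mc K$ and $\nu$ as before. With $r=\sqrt{\tr_2H^2}$ we have $\Omega(H)=2\sqrt d\tr r$.

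A filter now acts on both particles and produces terms of degree up to four, which Proposition~\ref{prop:cancel} does not cover. The upper bound we obtain is weaker by a logarithm, unless $-H$ has bounded overhead. We do not know whether this loss is necessary.

\begin{theorem}\label{thm:identical}
For two bosons with $d\geq2$ or two fermions with $d\geq4$, and for every coupling with non-local part $H\neq0$, it holds that
$$
c\,\frac{N^{3/2}}{\Omega(H)}\leq\Tg\leq C\min\{\log d,\,\nu(-H)\}\,\frac{N^{3/2}}{\Omega(H)}\,.
$$
\end{theorem}

\begin{proof}
Lemma~\ref{lem:standard}, Proposition~\ref{prop:sudakov} and Proposition~\ref{prop:gates} hold with the same proofs. So does Lemma~\ref{lem:width}, with $W=V$. In Proposition~\ref{prop:speed} the inequality $d_1^2+d_2^2\leq N^2/2$ is replaced by $d^2\leq N^2/2$, which holds in the stated range of $d$. This gives the lower bound, and it remains to estimate $\E\nu(G)$.

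First we show that the map $D:\herm(d)\to\mf p$, $A\mapsto\iu[\hat A,H]$, satisfies $\|D\|_1\geq cd\tr r$. Since $\Uswap H=H\Uswap=\pm H$ and $\tr_1H=0$, we have
\begin{align*}
\sum_j(e_{ij}\otimes e_{ji})H&=(e_{ii}\otimes\id)\Uswap H=\pm(e_{ii}\otimes\id)H,\\
\sum_j(e_{ij}\otimes\id)H(\id\otimes e_{ji})&=\pm(e_{ii}\otimes\tr_1H)\Uswap=0 .
\end{align*}
Together with~\eqref{eq:identity} this gives $\sum_j(e_{ij}\otimes\id)[\hat e_{ji},H]=(d\pm1)(e_{ii}\otimes\id)H$. The argument of Lemma~\ref{lem:tangent}, now with $\|D\Lambda^{-1}\|_\infty\leq4$, yields $\|D\|_1\geq(d-1)^2\tr r/(8d)$.

For a convex body $\mc C\subset\mf p$ with $0$ in its interior let $\|\cdot\|_{\mc C}$ be its gauge. Put $\mc K_s=\conv(\mc K\cup-\mc K)$. For $Y\in\mf p$ and $A\in\herm(d)$, the function $f(t)=\langle Y,e^{\iu t\hat A}He^{-\iu t\hat A}\rangle$ is a trigonometric sum with frequencies of modulus at most $4\|A\|_\infty$. Bernstein's inequality for such sums gives
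$$
\langle Y,DA\rangle=f'(0)\leq4\|A\|_\infty\sup_t|f(t)|\leq4\|A\|_\infty\max_{X\in\mc K_s}\langle Y,X\rangle .
$$
Hence $\|DA\|_{\mc K_s}\leq4\|A\|_\infty$. Choose $J:\mf p\to\herm(d)$ with $\|J\|_\infty\leq1$ and $\tr(DJ)=\|D\|_1$. By Schur's lemma, $\frac1n\|D\|_1G=\int L\,(DJ)(L^*GL)\,L^*\,dL$. Using~\ref{it:G1} and~\ref{it:G2} we find
\begin{equation}\label{eq:symmetric}
\E\|G\|_{\mc K_s}\leq Cn\sqrt d/\|D\|_1\leq Cn/\Omega(H).
\end{equation}
Comparing Frobenius norms shows that $\nu(-H)\geq1$, so $\mc K_s\subset\nu(-H)\mc K$. Therefore $\E\nu(G)\leq C\nu(-H)\,n/\Omega(H)$.

For the logarithmic bound we follow~\cite{ASY14}. Let $\mc B=\mc K\cap-\mc K$, and let $\vrad(\mc C)$ be the radius of the Euclidean ball with the same volume as $\mc C$. We use three known facts.
\begin{itemize}
\item By Urysohn's inequality $w(\mc C)\geq c\sqrt n\vrad(\mc C)$. By integration in polar coordinates and Jensen's inequality, $\vrad(\mc C)\,\E\|G\|_{\mc C}\geq c\sqrt n$.
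\item The centroid of $\mc K$ is invariant and hence zero. This implies $\vol(\mc B)\geq2^{-n}\vol(\mc K)$ by~\cite{MP00}. Moreover $\vol(\mc K-\mc K)\leq4^n\vol(\mc K)$ by~\cite{RS57}. Thus $\vrad(\mc B)\geq\vrad(\mc K_s)/8$.
\item The body $\mc B$ is symmetric, and only scalars commute with all its isometries. Such a body is in $\ell$-position up to scaling, so the $MM^*$-estimate gives $w(\mc B)\,\E\|G\|_{\mc B}\leq Cn\log n$, see~\cite[Ch.~3]{Pis89} and~\cite[Sec.~7.1]{AS17}.
\end{itemize}
The first two facts and~\eqref{eq:symmetric} give $w(\mc B)\geq c\,\Omega(H)$. The third then gives
$$
\E\nu(G)\leq\E\|G\|_{\mc B}\leq Cn\log n/\Omega(H).
$$
Since $n\leq N^2\leq d^4$, Proposition~\ref{prop:gates} completes the proof.
\end{proof}

\section{Some Applications}\label{sec:applications}

We return to distinguishable subsystems, and we write $\dmin$ and $\dmax$ for the smaller and the larger of the two dimensions.

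\subsection{Fast and Slow Couplings}

For a product coupling $H=E\otimes F$ with traceless factors we have
$$
\Omega(H)=\sqrt{d_1}\,\|E\|_1\|F\|_2+\sqrt{d_2}\,\|E\|_2\|F\|_1 .
$$
If $r_1$ and $r_2$ are multiples of the identity, then $\Omega(H)=(d_1+d_2)\|H\|_2$. These two formulas give all rows of Table~\ref{tab:examples} except for the beam splitter, where $r_1^2=\binom{d_2}2(aa^*+a^*a)$ and similarly for $r_2$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Orders of magnitude for some couplings. Here $a$ is the truncated annihilation operator and $\ket\phi$ is maximally entangled. In the last four rows $d_1=d_2=d$.}
\label{tab:examples}
\begin{tabular}{llll}
\hline\hline
Coupling & $H_0$ & $\Omega(H)$ & $\Tg$\\
\hline
Cross-Kerr & $a^*a\otimes a^*a$ & $N^{3/2}\dmax$ & $1/\dmax$\\
Beam splitter & $a\otimes a^*+a^*\otimes a$ & $N\dmax$ & $\sqrt{\dmin/\dmax}$\\
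Exchange & $\Uswap$ & $d^2$ & $d$\\
Contact & $\sum_i\ket{ii}\!\bra{ii}$ & $d^{3/2}$ & $d^{3/2}$\\
Pairing & $\ket\phi\!\bra\phi$ & $d$ & $d^2$\\
Single level shift & $\ket{11}\!\bra{11}$ & $d^{1/2}$ & $d^{5/2}$\\
\hline\hline
\end{tabular}
\end{table}

The speed limit of~\cite{Mal24} for pure states is stated in terms of Frobenius norms. The next result shows precisely what the Frobenius norm says about gates.

\begin{corollary}
Every coupling with non-local part $H\neq0$ satisfies
$$
c\,\frac{\dmin}{\|H_0\|_\infty}\leq c\,\frac{\dmin\sqrt N}{\|H\|_2}\leq\Tg\leq C\,\frac{\sqrt{\dmin}\,N}{\|H\|_2}\,.
$$
In all dimensions, both lower bounds are attained up to a constant by the cross-Kerr coupling, and the upper bound by $H_0=\ket{11}\!\bra{11}$.
\end{corollary}

\begin{proof}
Since $\|r_j\|_2=\|H\|_2$, we have $\|H\|_2\leq\tr r_j\leq\sqrt{d_j}\|H\|_2$, and hence
\begin{equation}\label{eq:range}
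\sqrt{\dmax}\,\|H\|_2\leq\Omega(H)\leq2\dmax\|H\|_2 .
\end{equation}
Also $\|H\|_2\leq\sqrt N\|H_0\|_\infty$. The bounds follow from Theorem~\ref{thm:main}. In dimension $d$, the traceless part of $a^*a$ has trace norm of order $d^2$ and Frobenius norm of order $d^{3/2}$. For the traceless part of $\ket1\!\bra1$ both norms are of order one. The formula for product couplings now gives the last claim.
\end{proof}

\subsection{Mixed States}

For a density matrix $\rho$ let $T^\star(\rho)$ be the infimum of all $T$ such that every density matrix with the same spectrum is of the form $U\rho U^*$ with $U\in\reach([0,T])$. This is the analogue for mixed states of the control time of~\cite{Mal24}.

\begin{corollary}
If no eigenvalue of $\rho$ has multiplicity larger than $N/4$, in particular if $\rho$ has simple spectrum, then $T^\star(\rho)\asymp N^{3/2}/\Omega(H)$.
\end{corollary}

\begin{proof}
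Clearly $T^\star(\rho)\leq\Tg$. If $T>T^\star(\rho)$ and $\mathbf M$ is the stabilizer of $\rho$, then $\reach([0,T])\,\mathbf M=\U(N)$. By Lemma~\ref{lem:standard}\ref{it:a} and Proposition~\ref{prop:speed} this forces $Tw(\mc K)>c_0N^{3/2}$. Now apply Lemma~\ref{lem:width}.
\end{proof}

\subsection{Switchable Couplings}

Reversing a coupling can be expensive, cf.~\cite[Sec.~3.4]{WRJB02}. For instance, let $H=\Uswap-\id/d$. The partial transpose of every element of $\mc K$ is bounded below by $-\id/d$, while that of $-H$ has the eigenvalue $-(d-1/d)$. Hence $\nu(-H)\geq d^2-1$. One might therefore expect that the ability to switch between $H_0$ and $-H_0$ shortens the gate control time considerably. It gains at most a constant factor, and the same is true for exponentially many couplings.

\begin{corollary}
Let $H_0^{(1)},\dots,H_0^{(k)}$ be non-local couplings with $k\leq e^{\dmax}$. Suppose that $H_0$ in~\eqref{eq:gate} may be replaced by any measurable function of time with values in their convex hull. The gate control time of the resulting system is at least $c\min_j\Tg(H_0^{(j)})$.
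\end{corollary}

\begin{proof}
Let $H^{(j)}$ be the non-local parts, let $\mc K_j$ be the convex hulls of their orbits, and put $\bar\Omega=\max_j\Omega(H^{(j)})$. Lemma~\ref{lem:standard}\ref{it:a} holds for the new system, with the same proof, if $\mc K$ is replaced by $\mc C=\conv\bigcup_j\mc K_j$. The support function of $\mc K_j$ is Lipschitz with constant $\|H^{(j)}\|_2\leq\bar\Omega/\sqrt{\dmax}$, see~\eqref{eq:range}. Gaussian concentration and Lemma~\ref{lem:width} give
$$
w(\mc C)\leq\max_jw(\mc K_j)+\sqrt{2\log k}\;\bar\Omega/\sqrt{\dmax}\leq6\bar\Omega .
$$
By Proposition~\ref{prop:speed} the gate control time is at least $c_0N^{3/2}/(6\bar\Omega)$. The claim follows from the upper bound of Theorem~\ref{thm:main}.
\end{proof}

\appendix

\section{Equivariant Quadratic Maps}\label{app:quadratic}

Here we prove the cancellation result used in Proposition~\ref{prop:random}. The subsystems are distinguishable, $G$ and $G'$ are independent standard Gaussian vectors in $\mf p$, and $X^\Gamma$ denotes the partial transpose of $X$ on the second subsystem.

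Let $Q:\mf p\to\mf p$ be a homogeneous quadratic map which is equivariant under $\Uloc$. There is a unique trilinear form $q$ on $\mf p$, symmetric in its first two arguments, with $\langle Q(X),Z\rangle=q(X,X,Z)$. This form is invariant. For $Z\in\mf p$ define the symmetric operator $S_Z$ on $\mf p$ by $\langle X,S_ZY\rangle=q(X,Y,Z)$.

\begin{lemma}\label{lem:forms}
Let $Q\neq0$. After multiplying $Q$ by a positive number, there is $\kappa\in[N/16,N/4]$ such that for all $Z,Z'\in\mf p$
$$
\tr S_Z=0,\qquad\tr(S_ZS_{Z'})=\kappa\langle Z,Z'\rangle,\qquad\|S_Z\|_\infty\leq\|Z\|_\infty+\|Z^\Gamma\|_\infty .
$$
\end{lemma}

\begin{proof}
By the first fundamental theorem for matrix invariants~\cite{Pro76}, the trilinear forms on traceless $d\times d$ matrices which are invariant under conjugation are spanned by $\tr(E_1E_2E_3)$ and $\tr(E_2E_1E_3)$. On Hermitian matrices these two forms are complex conjugates of each other. Writing $t$ for the first one, the real invariant forms are thus spanned by the symmetric form $s=\Re t$ and the antisymmetric form $f=\Im t$.

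An orthonormal basis $(E_a)$ of the traceless Hermitian matrices satisfies $\sum_aE_aME_a=\tr(M)\id-M/d$ for all $M\in\C^{d,d}$. This gives
\begin{align*}
\sum_{a,b,c}|t(E_a,E_b,E_c)|^2&=\sum_{a,b}\Big(\tr(E_a^2E_b^2)-\frac{\delta_{ab}}d\Big)=\frac{(d^2-1)(d^2-2)}d,\\
\sum_{a,b,c}t(E_a,E_b,E_c)^2&=\sum_{a,b}\Big(\tr(E_aE_bE_aE_b)-\frac{\delta_{ab}}d\Big)=-\frac{2(d^2-1)}d .
\end{align*}
The Euclidean norms of the orthogonal tensors $f$ and $s$ are therefore given by
$$
\|f\|^2=\tfrac12d(d^2-1),\qquad\|s\|^2=(1-4/d^2)\|f\|^2 .
$$

The space $\mf p$ is the real tensor product of the spaces of traceless Hermitian matrices of the two subsystems. Hence its invariant trilinear forms are spanned by $s_1\otimes s_2$, $f_1\otimes f_2$, $s_1\otimes f_2$ and $f_1\otimes s_2$. The last two are antisymmetric in their first two arguments, so
$$
q=x\,s_1\otimes s_2+y\,f_1\otimes f_2
$$
for some $x,y\in\R$. We have $\|f_1\otimes f_2\|^2=Nn/4$. If $\dmin=2$, then $s_1\otimes s_2=0$ and we take $x=0$. Otherwise $\|s_1\otimes s_2\|^2$ lies between $(5/9)^2Nn/4\geq Nn/16$ and $Nn/4$. We normalize $Q$ such that $x^2+y^2=1$. Then $\kappa:=\|q\|^2/n$ lies in $[N/16,N/4]$.

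The linear form $\tr S_Z$ and the bilinear form $\tr(S_ZS_{Z'})$ are invariant, and the trace of the latter is $\|q\|^2$. The first two claims follow from Schur's lemma. Finally, evaluating both sides on product operators shows that
$$
q(X,Y,Z)=\frac{x-y}2\Re\tr(XYZ)+\frac{x+y}2\Re\tr(X^\Gamma Y^\Gamma Z^\Gamma).
$$
As the partial transpose preserves the Frobenius norm, this implies the third claim.
\end{proof}

\begin{proposition}\label{prop:cancel}
For every equivariant homogeneous quadratic map $Q:\mf p\to\mf p$ there is a continuous map $\Sigma$ from $\mf p$ to the positive semidefinite operators on $\mf p$ such that
$$
\E\,Q\big(X+\Sigma(X)^{1/2}G'\big)=0\quad\text{for all }X\in\mf p,\qquad\text{and}\qquad\E\|\Sigma(G)\|_\infty\leq C,
$$
with a universal constant $C$.
\end{proposition}

\begin{proof}
If $Q=0$, take $\Sigma=0$. Otherwise normalize $Q$ as in Lemma~\ref{lem:forms}, which does not affect the statement, and define
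$$
\Sigma(X)=\frac1\kappa\Big(\|S_{Q(X)}\|_\infty\,\id-S_{Q(X)}\Big).
$$
This operator is positive semidefinite. For every $Z\in\mf p$, Lemma~\ref{lem:forms} gives
$$
\E\big\langle Q\big(X+\Sigma(X)^{1/2}G'\big),Z\big\rangle=\langle Q(X),Z\rangle+\tr\big(S_Z\Sigma(X)\big)=0,
$$
which is the first claim. The same lemma shows that
$$
\|\Sigma(G)\|_\infty\leq\frac{32}N\big(\|Q(G)\|_\infty+\|Q(G)^\Gamma\|_\infty\big).
$$
It remains to prove that both norms on the right have mean at most $CN$.

Let $v\in\C^N$ be a unit vector. Both $v^*Q(G)v$ and $v^*Q(G)^\Gamma v$ are of the form $\langle G,S_ZG\rangle$ with $\|Z\|_2\leq1$, namely for $Z=\Pi(vv^*)$ and $Z=\Pi((vv^*)^\Gamma)$ respectively. Here $\tr S_Z=0$, $\|S_Z\|_2^2\leq N$ and $\|S_Z\|_\infty\leq2$. The Hanson--Wright inequality~\cite[Thm.~6.2.1]{Ver18} therefore yields, for $u\geq1$,
$$
\mathbb P\big(|\langle G,S_ZG\rangle|>uN\big)\leq2\exp\Big(-c\min\Big\{\frac{u^2N^2}{\|S_Z\|_2^2},\frac{uN}{\|S_Z\|_\infty}\Big\}\Big)\leq2e^{-cuN/2}.
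$$
The unit sphere of $\C^N$ has a $\frac14$-net with at most $9^{2N}$ elements. The operator norm of a Hermitian matrix $M$ is at most twice the maximum of $|v^*Mv|$ over this net. So each of the two norms exceeds $2uN$ with probability at most $2\cdot9^{2N}e^{-cuN/2}$. Integrating this bound over $u\geq C$ proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS17} G.~Aubrun and S.~J. Szarek, \emph{Alice and Bob Meet Banach}. Math. Surveys Monogr. 223, American Mathematical Society, 2017.

\bibitem{ASY14} G.~Aubrun, S.~J. Szarek, and D.~Ye, Entanglement thresholds for random induced states. \emph{Comm. Pure Appl. Math.} 67 (2014), 129--171.

\bibitem{BGA25} B.~Basyildiz, Z.~Gong, and S.~Ashhab, Speed limits of two-qutrit gates. arXiv:2510.07742.

\bibitem{BJG23} B.~Basyildiz, C.~Jameson, and Z.~Gong, Speed limits of two-qubit gates with qudits. arXiv:2312.09218.

\bibitem{Ben02} C.~H. Bennett, J.~I. Cirac, M.~S. Leifer, D.~W. Leung, N.~Linden, S.~Popescu, and G.~Vidal, Optimal simulation of two-qubit Hamiltonians using general local operations. \emph{Phys. Rev. A} 66 (2002), 012305.

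\bibitem{Bro21} A.~R. Brown, A quantum complexity lowerbound from differential geometry. arXiv:2112.05724.

\bibitem{Cam19} E.~Campbell, Random compiler for fast Hamiltonian simulation. \emph{Phys. Rev. Lett.} 123 (2019), 070503.

\bibitem{CHN03} A.~M. Childs, H.~L. Haselgrove, and M.~A. Nielsen, Lower bounds on the complexity of simulating quantum gates. \emph{Phys. Rev. A} 68 (2003), 052311.

\bibitem{Fan26} H.~Fang, Sharp typical distance and exponential small-ball bounds in one-step-cliff Nielsen geometry. arXiv:2609.09642.

\bibitem{GD24} E.~Granet and H.~Dreyer, Hamiltonian dynamics on digital quantum computers without discretization error. \emph{npj Quantum Inf.} 10 (2024), 82.

\bibitem{Jur97} V.~Jurdjevic, \emph{Geometric Control Theory}. Cambridge University Press, 1997.

\bibitem{KBG01} N.~Khaneja, R.~Brockett, and S.~J. Glaser, Time optimal control in spin systems. \emph{Phys. Rev. A} 63 (2001), 032308.

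\bibitem{LABR19} J.~Lee, C.~Arenz, D.~Burgarth, and H.~Rabitz, An upper bound on the time required to implement unitary operations. arXiv:1905.11482.

\bibitem{LARR18} J.~Lee, C.~Arenz, H.~Rabitz, and B.~Russell, Dependence of the quantum speed limit on system size and control complexity. arXiv:1803.00027.

\bibitem{Mal24} E.~Malvetti, Entanglement in bipartite quantum systems with fast local unitary control. arXiv:2401.07024.

\bibitem{MVD24} E.~Malvetti and L.~Van Damme, Optimal control of bipartite quantum systems. arXiv:2405.20034.

\bibitem{MVL02} Ll.~Masanes, G.~Vidal, and J.~I. Latorre, Time-optimal Hamiltonian simulation and gate synthesis using homogeneous local unitaries. arXiv:quant-ph/0202042.

\bibitem{MP00} V.~D. Milman and A.~Pajor, Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Adv. Math.} 152 (2000), 314--335.

\bibitem{Nie02} M.~A. Nielsen, M.~J. Bremner, J.~L. Dodd, A.~M. Childs, and C.~M. Dawson, Universal simulation of Hamiltonian dynamics for qudits. arXiv:quant-ph/0109064.

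\bibitem{Pis81} G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V, \'Ecole Polytechnique.

\bibitem{Pis89} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{Pro76} C.~Procesi, The invariant theory of $n\times n$ matrices. \emph{Adv. Math.} 19 (1976), 306--381.

\bibitem{RS57} C.~A. Rogers and G.~C. Shephard, The difference body of a convex body. \emph{Arch. Math.} 8 (1957), 220--233.

\bibitem{Sza98} S.~J. Szarek, Metric entropy of homogeneous spaces. \emph{Banach Center Publ.} 43 (1998), 395--410.

\bibitem{Tal87} M.~Talagrand, Regularity of Gaussian processes. \emph{Acta Math.} 159 (1987), 99--149.

\bibitem{Tal21} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer, 2021.

\bibitem{Ver18} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

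\bibitem{VHC02} G.~Vidal, K.~Hammerer, and J.~I. Cirac, Interaction cost of nonlocal gates. \emph{Phys. Rev. Lett.} 88 (2002), 237902.

\bibitem{WRJB02} P.~Wocjan, M.~R\"otteler, D.~Janzing, and T.~Beth, Universal simulation of Hamiltonians using a finite set of control operations. arXiv:quant-ph/0109063.

\end{thebibliography}

\end{document}
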